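# Identifiable Causes under Latent Variables and Selection Bias: A Counterexample to Zhang's Conjecture and a Complete Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independences determine a causal structure only up to an equivalence class, which is summarized by a partial ancestral graph (PAG). A variable is an identifiable cause of a target if it is an ancestor of the target in every structure of the class. Zhang (2006) conjectured that two path conditions in the PAG find all identifiable causes. We disprove the conjecture with a graph on six variables. We then give a sound and complete criterion, which repeatedly deletes vertices that fail a local test and runs in polynomial time. It covers latent variables, selection bias and sets of targets. Its proof constructs one causal graph whose only observed causes of the target are the identifiable ones. Without selection bias, the criterion extends to feedback and to temporal background knowledge.

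## 1 Introduction

A common purpose of causal discovery is to learn whether one variable causes another, directly or through intermediates. When latent variables and selection bias are possible, the FCI algorithm (Spirtes et al., 1995) with the orientation rules of Zhang (2008) returns a PAG. The PAG displays every edge mark shared by the structures that fit the independences. It does not display every shared causal relation, because $X$ may cause $Y$ in all of those structures along a path that differs from one to the next.

For the case without selection, Zhang (2006) proposed to conclude that $X$ causes $Y$ when either of the following holds.

- **(Z1)** The PAG has a directed path from $X$ to $Y$.
- **(Z2)** The PAG has uncovered potentially directed paths $\langle X,U,\dots,Y\rangle$ and $\langle X,V,\dots,Y\rangle$ with $U$ and $V$ distinct and nonadjacent.

He conjectured that this criterion is sound and complete. Roumpelaki et al. (2016) proved soundness and also gave an argument for completeness. Mooij and Claassen (2020) pointed out a gap in that argument. The following example shows that the gap cannot be filled.

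**Example 1.** The table lists the edges of two Markov equivalent maximal ancestral graphs and of their PAG.

| $\mathcal M_1$ | $\mathcal M_2$ | PAG |
|:-:|:-:|:-:|
| A → B | A ← B | A ∘–∘ B |
| X ← A | X → A | X ∘–∘ A |
| X → B | X ← B | X ∘–∘ B |
| A ↔ C | A → C | A ∘→ C |
| B → D | B ↔ D | B ∘→ D |
| X ↔ C | X → C | X ∘→ C |
| X → D | X ↔ D | X ∘→ D |
| C ↔ D | C ↔ D | C ↔ D |
| C → Y ← D | C → Y ← D | C → Y ← D |

Every mark at $X$ in the PAG is a circle, so (Z1) fails. The only uncovered paths from $X$ to $Y$ are $\langle X,C,Y\rangle$ and $\langle X,D,Y\rangle$. Since $C$ and $D$ are adjacent, (Z2) fails. Yet every equivalent graph contains $X\to C\to Y$ or $X\to D\to Y$ (Theorem 1).

This leaves the following question.

> ★ *Exactly which causes of a target are determined by the conditional independences, and can they be found efficiently when latent variables and selection bias are allowed?*

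Our contributions are as follows.

- We disprove Zhang's conjecture. On $n$ variables, the criterion can miss $n-5$ identifiable causes of one target (Theorem 1).
- We characterize the identifiable causes of any set of targets, with and without selection bias, and compute them in polynomial time. A single causal graph excludes all other candidates at once (Theorems 2 and 3).
- We extend the characterization to feedback, and to temporal tiers with confounding across tiers (Corollary 2 and Theorem 4).

## 2 Related Work

Three lines of work bear on the question.

**Invariant ancestors.** The closest works are Zhang (2006), Roumpelaki et al. (2016) and Mooij and Claassen (2020). The last extends the soundness of (Z1) and (Z2) to cyclic graphs. Without latent variables, Fang et al. (2022) give a complete characterization. Li et al. (2025) state local conditions for PAGs without selection, based on separation by cliques of neighbors. We do not use those conditions. In Example 1 the maximal clique $\{C,D\}$ of neighbors of $X$ separates $X$ from $Y$, so conditions of that type should be checked against it. Ancestral relations can also be derived by logical rules (Claassen and Heskes, 2011) or by constraint solvers (Hyttinen et al., 2014; Magliacane et al., 2016). The solvers have no polynomial time guarantee.

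**Orientation with background knowledge.** One could assume that $X$ does not cause $Y$ and test whether this is consistent with the PAG. Complete orientation methods exist for local knowledge (Wang et al., 2023) and for tiers with no confounding between them (Andrews et al., 2020). Bang and Didelez (2025) study tiers that allow such confounding. With general background knowledge, complete orientation is NP-hard (arXiv:2612.24476).

**Vertex elimination and Markov equivalence.** Our algorithm adapts the sink elimination that Dor and Tarsi (1992) introduced for partially directed acyclic graphs. Akbari et al. (2021) eliminate vertices of ancestral graphs in order to learn them. Their test concerns the marginal model of the remaining vertices, whereas ours uses the marks of the full PAG. Our proof also uses minimal collider paths (Zhao et al., 2005) and their relation to discriminating paths (Ali et al., 2009; Venkateswaran and Perković, 2024).

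We know of no earlier counterexample to the conjecture, and of no complete graphical criterion for identifiable causes under selection bias.

## 3 Preliminaries

Capital letters denote vertices and bold letters denote sets. We write $\mathrm{An}_{\mathcal G}(\mathbf Y)$ for $\mathbf Y$ together with all vertices that have a directed path to $\mathbf Y$ in $\mathcal G$. Appendix A states the published results that the proofs use.

### 3.1 Causal Graphs with Latent and Selection Variables

A *causal graph* is a directed acyclic graph (DAG) $\mathcal D$ over $\mathbf O\cup\mathbf L\cup\mathbf S$. The variables in $\mathbf O$ are observed, those in $\mathbf L$ are latent, and the data are conditioned on the selection variables $\mathbf S$. Under the Markov and faithfulness conditions, observed variables $U,V$ are independent given $\mathbf Z\subseteq\mathbf O$ exactly when $\mathbf Z\cup\mathbf S$ d-separates them. We call these statements the *observed independences* of $\mathcal D$.

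### 3.2 Ancestral Graphs

A *mixed graph* is a simple graph in which each end of each edge carries a *mark*, either a tail or an arrowhead. Its edges are therefore directed, bidirected or undirected. It is *ancestral* if two conditions hold:

1. If the edge $UV$ has an arrowhead at $U$, then $U$ is not an ancestor of $V$.
2. No endpoint of an undirected edge carries an arrowhead on any edge.

Condition 2 has a consequence that we use often: if a vertex carries an arrowhead, every edge with a tail at that vertex is directed out of it. We write $\mathrm{Un}(\mathcal G)$ for the set of endpoints of undirected edges.

An interior vertex of a path is a *collider* if both path edges have an arrowhead at it. A *collider path* has only colliders in its interior, and a single edge counts as one. A path $\langle U,V,W\rangle$ is an *unshielded triple* if $U$ and $W$ are nonadjacent. A path is *uncovered* if all its consecutive triples are unshielded.

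A set $\mathbf Z$ *m-separates* two vertices outside it if every path between them has a noncollider in $\mathbf Z$ or a collider outside $\mathrm{An}(\mathbf Z)$. We then call $\mathbf Z$ a *separator*. A *maximal ancestral graph* (MAG) is an ancestral graph in which every nonadjacent pair has a separator.

The class $[\mathcal M]$ consists of all MAGs with the same m-separations as $\mathcal M$. Its members have the same adjacencies and the same unshielded colliders. A mark is *invariant* if all members share it. The PAG $\mathcal P$ has the common adjacencies, shows the invariant marks, and shows a circle at every other edge end. A path $\langle V_0,\dots,V_k\rangle$ in $\mathcal P$ is *potentially directed* if no edge $V_iV_{i+1}$ has an arrowhead at $V_i$ or a tail at $V_{i+1}$.

### 3.3 Problem Formulation

Fix a MAG $\mathcal M$ over $\mathbf O$ with PAG $\mathcal P$. Let $\mathfrak D$ be the set of causal graphs whose observed independences are the m-separations of $\mathcal M$. These graphs may have any number of latent and selection variables. Let $\mathfrak D_0\subseteq\mathfrak D$ consist of those with $\mathbf S=\emptyset$.

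Given $\mathcal P$ and targets $\mathbf Y\subseteq\mathbf O$, we seek the observed variables that lie in $\mathrm{An}_{\mathcal D}(\mathbf Y)$ for every $\mathcal D\in\mathfrak D$. If selection is excluded by assumption, $\mathfrak D_0$ replaces $\mathfrak D$. We state the conjecture in the form used by Mooij and Claassen (2020).

**Conjecture (Zhang, 2006).** Suppose $\mathcal M$ has no undirected edges and $X\ne Y$. Then $X$ is an ancestor of $Y$ in every $\mathcal D\in\mathfrak D_0$ if and only if (Z1) or (Z2) holds.

## 4 Identifying the Causes of a Target

The problem splits into two questions.

> ★ ***Q1.*** *Which configurations in a PAG force a causal relation?*
>
> ★ ***Q2.*** *When no such configuration is present, how can we build a causal graph without the relation?*

Section 4.1 shows that (Z1) and (Z2) do not answer Q1. Section 4.2 answers both questions. Sections 4.3 and 4.4 give the algorithm, its guarantees and its cost. The longer proofs are in Appendix B.

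### 4.1 Incompleteness of the Path Criterion

**Theorem 1.** For every $n\ge6$ there is a MAG on $n$ vertices, without undirected edges, that has vertices $Y,X_1,\dots,X_{n-5}$ with the following properties.

1. Each $X_i$ is an ancestor of $Y$ in every Markov equivalent MAG, and hence in every $\mathcal D\in\mathfrak D_0$.
2. No pair $(X_i,Y)$ satisfies (Z1) or (Z2).

In particular, the conjecture is false. The case $n=6$ is Example 1.

### 4.2 Foundations of the Criterion

A tail at $V$ says that a particular edge leaves $V$. An unshielded noncollider at $V$ says that one of two edges does. The criterion asks for a set of vertices in which such a forced step is available until a target is reached.

**Definition 1 (Support).** A vertex $V$ is *supported by* $\mathbf W\subseteq\mathbf O$ if at least one of the following holds in $\mathcal P$.

- **(S1)** An edge between $V$ and a vertex of $\mathbf W$ has a tail at $V$.
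- **(S2)** An unshielded triple $\langle U,V,U'\rangle$ with $U,U'\in\mathbf W$ is not a collider.

**Definition 2 (Funnel and Core).** A set $\mathbf W$ is a *funnel for* $\mathbf Y$ if every vertex of $\mathbf W\setminus\mathbf Y$ is supported by $\mathbf W$. The *core* $\mathrm{Core}(\mathbf Y)$ is the union of all funnels for $\mathbf Y$.

Enlarging $\mathbf W$ preserves support, so the core is itself a funnel. It contains $\mathbf Y$, and it grows with $\mathbf Y$.

**Example 2.** In Example 1 the whole vertex set is a funnel for $\{Y\}$. The vertices $C$ and $D$ satisfy (S1). The vertices $A$, $B$ and $X$ satisfy (S2) through $\langle B,A,C\rangle$, $\langle A,B,D\rangle$ and $\langle A,X,D\rangle$. The support of $A$ uses $B$, and the support of $B$ uses $A$. Such circularity is allowed.

**Lemma 1 (Soundness).** Every $\mathcal N\in[\mathcal M]$ satisfies $\mathrm{Core}(\mathbf Y)\subseteq\mathrm{An}_{\mathcal N}(\mathbf Y)\cup\mathrm{Un}(\mathcal N)$.

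*Proof.* Let $V$ be in the core but in neither $\mathbf Y$ nor $\mathrm{Un}(\mathcal N)$. By (S1) or (S2), $\mathcal N$ has an edge with a tail at $V$ whose other end $V'$ is in the core. This edge is $V\to V'$, so $V'\notin\mathrm{Un}(\mathcal N)$. Repeat from $V'$. Since $\mathcal N$ has no directed cycle, the process reaches $\mathbf Y$. ∎

We now turn to Q2. We orient all circles at once from a ranking of the vertices.

**Definition 3 (Admissible Ranking).** A map $\rho:\mathbf O\to\{0,1,2,\dots\}$ is *admissible* if:

1. no vertex of rank $0$ carries an arrowhead in $\mathcal P$;
2. the positive ranks are distinct;
3. no vertex $V$ of positive rank is supported by $\{U:\rho(U)<\rho(V)\}$.

The mixed graph $\mathcal M_\rho$ has the adjacencies of $\mathcal P$. Its mark at $V$ on the edge $UV$ is an arrowhead if $\mathcal P$ has an arrowhead there or if $\rho(U)<\rho(V)$. Otherwise the mark is a tail.

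**Proposition 1.** If $\rho$ is admissible, then $\mathcal M_\rho\in[\mathcal M]$. In $\mathcal M_\rho$, rank strictly increases along directed edges, undirected edges join vertices of rank $0$, and no vertex of rank $0$ carries an arrowhead.

This is the main technical step. Definition 3 refers only to marks and unshielded triples, while membership in $[\mathcal M]$ also involves inducing and discriminating paths of unbounded length.

### 4.3 The Peeling Algorithm

**Algorithm 1 (Peel).**

> **Input:** a PAG $\mathcal P$ over $\mathbf O$ and targets $\mathbf Y$.
>
> 1. Set $\mathbf W\leftarrow\mathbf O$.
> 2. While some $V\in\mathbf W\setminus\mathbf Y$ is not supported by $\mathbf W$, delete $V$ from $\mathbf W$.
> 3. Return $\mathbf W$.

**Lemma 2.** Started from any $\mathbf W\supseteq\mathrm{Core}(\mathbf Y)$, line 2 ends at $\mathrm{Core}(\mathbf Y)$, whatever the order of deletions.

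*Proof.* A core vertex outside $\mathbf Y$ is supported by every superset of the core, so it is never deleted. The final set is a funnel, so it is contained in the core. ∎

The deletion order, read backwards, supplies an admissible ranking. This makes Lemma 1 tight.

**Theorem 2 (Least Ancestor Sets).** For any nested sets $\mathbf Y_1\subseteq\dots\subseteq\mathbf Y_k\subseteq\mathbf O$ there is one MAG $\mathcal N\in[\mathcal M]$ such that $\mathrm{Un}(\mathcal N)=\mathrm{Core}(\emptyset)$ and

$$\mathrm{An}_{\mathcal N}(\mathbf Y_i)\cup\mathrm{Un}(\mathcal N)=\mathrm{Core}(\mathbf Y_i)\qquad\text{for all } i.$$

We can now state the guarantee for the underlying causal graphs. Let $\mathbf H$ be the set of vertices that carry at least one arrowhead in $\mathcal P$.

**Theorem 3 (Soundness and Completeness).** Let $\mathbf Y\subseteq\mathbf O$ and $X\in\mathbf O\setminus\mathbf Y$.

- **(a) Latent variables only.** The class $\mathfrak D_0$ is nonempty if and only if $\mathrm{Core}(\emptyset)=\emptyset$. In that case, $X\in\mathrm{An}_{\mathcal D}(\mathbf Y)$ for every $\mathcal D\in\mathfrak D_0$ if and only if $X\in\mathrm{Core}(\mathbf Y)$.
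- **(b) Causes of the targets or of selection.** $X\in\mathrm{An}_{\mathcal D}(\mathbf Y\cup\mathbf S)$ for every $\mathcal D\in\mathfrak D$ if and only if $X\in\mathrm{Core}(\mathbf Y)$.
- **(c) Causes under selection.** $X\in\mathrm{An}_{\mathcal D}(\mathbf Y)$ for every $\mathcal D\in\mathfrak D$ if and only if $X\in\mathrm{Core}(\mathbf Y)\cap\mathbf H$.

In each part, one causal graph of the class lacks the stated relation for all $X$ that fail the condition.

The last sentence has an immediate consequence.

**Corollary 1.** Let $\mathbf X\subseteq\mathbf O$. If every graph in $\mathfrak D$ has some member of $\mathbf X$ as an ancestor of $\mathbf Y$, then one member of $\mathbf X$ is an ancestor of $\mathbf Y$ in all of them. The same holds for $\mathfrak D_0$ when it is nonempty.

**Example 3.** The analogous statement for targets is false. In Example 1, $X\in\mathrm{Core}(\{C,D\})$. For the target $C$ alone, the algorithm deletes $Y,D,B,X,A$ in turn, so $\mathrm{Core}(\{C\})=\{C\}$. By symmetry, $\mathrm{Core}(\{D\})=\{D\}$.

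**Remark 1.** When selection is excluded, the PAG is sometimes defined using only MAGs without undirected edges. Theorem 1 is unaffected, because the two MAGs in its proof have none. Theorem 3(a) is also unaffected: additional tails could only enlarge the core, and Lemma 1 would still hold over the smaller class.

### 4.4 Complexity Analysis

Let $\mathcal P$ have $n$ vertices, $m$ edges and maximum degree $\Delta$, with constant-time access to adjacencies and marks. For each vertex, store the number of edges and triples that currently witness (S1) or (S2). Keep a list of the vertices outside $\mathbf Y$ whose count is zero.

Initialization costs $O(n+\sum_V\deg(V)^2)$. Deleting a vertex costs $O(\deg(V))$ for each of its neighbors $V$. Algorithm 1 therefore runs in time $O(n+m\Delta)$.

## 5 Extensions

Throughout this section selection is excluded, so $\mathrm{Core}(\emptyset)=\emptyset$.

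### 5.1 Feedback

Systems with feedback are commonly represented by directed mixed graphs, which may have cycles, with independences given by σ-separation (Mooij and Claassen, 2020).

**Corollary 2.** A vertex is an ancestor of $\mathbf Y$ in every directed mixed graph over $\mathbf O$ whose σ-separations are the m-separations of $\mathcal M$ if and only if it lies in $\mathrm{Core}(\mathbf Y)$.

### 5.2 Temporal Tiers

Let $\mathbf T_1\subseteq\dots\subseteq\mathbf T_k\subseteq\mathbf O$, where $\mathbf T_i$ contains the variables realized by time $i$. A graph $\mathcal G$ *respects the tiers* if $\mathrm{An}_{\mathcal G}(\mathbf T_i)\cap\mathbf O=\mathbf T_i$ for every $i$. Latent confounding across tiers is allowed.

We encode the tiers by auxiliary vertices; compare Andrews et al. (2020). Let $\mathcal N\in[\mathcal M]$ respect the tiers and have no undirected edges. Form $\mathcal N^+$ by adding two nonadjacent vertices $E_i,F_i$ for each $i$, with the following edges:

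- a directed edge from each vertex of $\mathbf T_i$ to each of $E_i,F_i$;
- a bidirected edge between each vertex of $\mathbf O\setminus\mathbf T_i$ and each of $E_i,F_i$;
- a bidirected edge between any two new vertices with different indices.

**Theorem 4.** Some graph in $\mathfrak D_0$ respects the tiers if and only if $\mathrm{Core}(\mathbf T_i)=\mathbf T_i$ for every $i$. In that case, let $\mathcal N$ be the MAG that Theorem 2 gives for the sets $\mathbf T_i$. Then $\mathcal N^+$ is a MAG. An observed variable is an ancestor of $\mathbf Y$ in every tier-respecting graph of $\mathfrak D_0$ if and only if it lies in the core of $\mathbf Y$ computed in the PAG of $\mathcal N^+$.

## 6 Conclusion and Future Work

Zhang's path criterion is incomplete. The identifiable causes of a target are instead the vertices that survive Algorithm 1. If selection bias is allowed, a surviving vertex must also carry an arrowhead.

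These results assume a correct PAG and use only conditional independences. Two questions remain. One is how errors in an estimated PAG affect the core. The other is which further causes become identifiable from constraints other than independences.

## Appendix A. Supplementary Preliminaries

A vertex $U$ is *anterior* to $V$ if $U=V$, or if some path from $U$ to $V$ has a tail at the earlier end of every edge. We write $\mathrm{Ant}(\mathbf W)$ for the set of vertices anterior to a member of $\mathbf W$.

A path $\langle T,Q_1,\dots,Q_k,V,R\rangle$ with $k\ge1$ is *discriminating for* $V$ if $T$ and $R$ are nonadjacent and every $Q_i$ is both a collider on the path and a parent of $R$.

We use the following published results.

**Fact 1** (Richardson and Spirtes, 2002, Section 4.2 and Theorem 4.18). Every causal graph $\mathcal D$ has a MAG over $\mathbf O$ whose m-separations are its observed independences. In this MAG, the mark at $U$ on an edge $UV$ is a tail if and only if $U\in\mathrm{An}_{\mathcal D}(\{V\}\cup\mathbf S)$.

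**Fact 2** (Richardson and Spirtes, 2002, Theorem 3.18). In an ancestral graph, let $\mathbf A=\mathrm{Ant}(\{U,V\}\cup\mathbf Z)$. Form an undirected graph on $\mathbf A$ by joining two vertices whenever a collider path inside $\mathbf A$ connects them. Then $\mathbf Z$ m-separates $U$ and $V$ if and only if it separates them in this undirected graph.

**Fact 3** (Richardson and Spirtes, 2002, Theorem 4.2 and its corollaries). An *inducing path* is a collider path on which every interior vertex is an ancestor of an endpoint. An ancestral graph is maximal if and only if no inducing path joins two nonadjacent vertices.

**Fact 4** (Spirtes and Richardson, 1997; see also Zhang, 2008). Two MAGs on the same vertices are Markov equivalent if and only if:

1. they have the same adjacencies and the same unshielded colliders;
2. whenever a path is discriminating for $V$ in both, $V$ is a collider on it in both or in neither.

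**Fact 5** (Zhang, 2008, Lemma A.1). Let $U,V,W$ be distinct. If $\mathcal P$ has an arrowhead at $V$ on $UV$ and a circle at $V$ on $VW$, then $\mathcal P$ has an edge $UW$ with an arrowhead at $W$.

Zhang states Fact 5 for the graph produced by his rules R0–R4. That graph has the same arrowheads as $\mathcal P$, and every circle of $\mathcal P$ is a circle in it. The statement therefore holds for $\mathcal P$.

**Fact 6** (acyclification; Mooij and Claassen, 2020). For every directed mixed graph $\mathcal G$ there is an acyclic directed mixed graph on the same vertices whose m-separations are the σ-separations of $\mathcal G$ and whose ancestor relations all hold in $\mathcal G$. On acyclic graphs, σ-separation and m-separation coincide.

## Appendix B. Proofs

Unless stated otherwise, a *member* is a MAG in $[\mathcal M]$.

### B.1 Two Lemmas on Separators

**Lemma 3.** In an ancestral graph, let $\pi=\langle T,Q_1,\dots,Q_k,V,R\rangle$ be an unshielded triple ($k=0$) or a discriminating path for $V$ ($k\ge1$).

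- (a) If $\mathbf Z$ separates $T$ and $R$, then $V$ is a collider on $\pi$ if and only if $V\notin\mathbf Z$.
- (b) If $k\ge1$, then $V$ is a collider on $\pi$ if and only if the edge $VR$ has an arrowhead at $V$.

Consequently, two MAGs with the same adjacencies are Markov equivalent if every nonadjacent pair has a separator that works in both.

*Proof.* (a) If $Q_1,\dots,Q_{i-1}\in\mathbf Z$, then the path $\langle T,Q_1,\dots,Q_i,R\rangle$ can be blocked only at its noncollider $Q_i$. By induction, every $Q_i$ is in $\mathbf Z$. So $\pi$ must be blocked at $V$, which gives the claim.

(b) One direction is the definition of a collider. For the other, suppose $VR$ has an arrowhead at $V$ but $V$ is a noncollider. Then $V\to Q_k\to R$, so the graph is not ancestral.

The last statement follows from (a) and Fact 4. ∎

**Lemma 4.** Let $\mathbf Z$ be an inclusion-maximal separator of $T$ and $R$ in $\mathcal M$, and put $\mathbf W=\mathbf Z\cup\{T,R\}$. In $\mathcal P$, every edge between a vertex $V\notin\mathbf W$ and a vertex of $\mathbf W$ has an arrowhead at $V$.

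*Proof.* Suppose some member has a tail at $V$ on such an edge. In that member, $\mathrm{Ant}(\mathbf W\cup\{V\})=\mathrm{Ant}(\mathbf W)$. Fact 2 therefore uses the same undirected graph for $\mathbf Z$ and for $\mathbf Z\cup\{V\}$. Hence $\mathbf Z\cup\{V\}$ is a separator, which contradicts maximality. ∎

### B.2 Proof of Theorem 1

Let $\mathbf X=\{X_1,\dots,X_{n-5}\}$. Define $\mathcal M_1$ and $\mathcal M_2$ as in Example 1, giving each $X_i$ the edges of $X$ and adding $X_i\to X_j$ for $i<j$. Exchanging $A$ with $B$ and $C$ with $D$ turns one graph into the other.

*The two graphs are equivalent MAGs.* The directed edges of $\mathcal M_1$ follow the order $A,X_1,\dots,X_{n-5},B,C,D,Y$. Every bidirected edge meets $C$, which has no parents and whose only proper descendant is $Y$. So $\mathcal M_1$ is ancestral. Its nonadjacent pairs are separated as follows.

- The set $\mathbf X\cup\{B\}$ of parents of $D$ separates $D$ from $A$. A path that leaves $D$ through a parent is blocked there. Any other path has $C$ or $Y$ as a collider, and neither has a descendant in the set.
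- The set $\mathbf X\cup\{A\}$ of parents of $B$ separates $B$ from $C$. A path that leaves $B$ through a parent is blocked there. Any other path starts with $B\to D$ and has $D$ or $Y$ as a collider, and neither has a descendant in the set.
- The set $\{C,D\}$ separates $Y$ from $A$, $B$ and each $X_i$, because every path leaves $Y$ through a parent.

The exchange preserves this list, so the same separators work in $\mathcal M_2$. By Lemma 3, the two graphs are Markov equivalent MAGs. Their only unshielded colliders are $\langle A,C,D\rangle$ and $\langle B,D,C\rangle$.

*Each $X_i$ is an ancestor of $Y$.* Take any equivalent MAG. The two colliders put arrowheads at $C$ on $AC$ and at $D$ on $BD$. The noncolliders $\langle A,C,Y\rangle$ and $\langle B,D,Y\rangle$ then give $C\to Y$ and $D\to Y$.

Suppose both $X_iC$ and $X_iD$ have an arrowhead at $X_i$. The noncolliders $\langle C,X_i,B\rangle$ and $\langle D,X_i,A\rangle$ give $X_i\to B$ and $X_i\to A$. The edge $AB$ is then not undirected, and by symmetry we may assume that it has an arrowhead at $B$. The noncollider $\langle A,B,D\rangle$ gives $B\to D$. Now $X_i\to B\to D$ contradicts the arrowhead at $X_i$ on $X_iD$.

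So one of the two edges has a tail at $X_i$. It is directed, because $C$ and $D$ carry arrowheads. Thus $X_i\to C\to Y$ or $X_i\to D\to Y$. By Fact 1, $X_i$ is an ancestor of $Y$ in every $\mathcal D\in\mathfrak D_0$.

*The criterion fails.* Each edge from $X_i$ to $\{A,B,C,D\}$ has an arrowhead at $X_i$ in $\mathcal M_1$ or in $\mathcal M_2$. Hence no directed edge of the PAG leaves $\mathbf X$, and (Z1) fails.

The only vertex nonadjacent to $X_i$ is $Y$. The third vertex of an uncovered path from $X_i$ to $Y$ must therefore be $Y$, so the second is $C$ or $D$. These two are adjacent, and (Z2) fails. ∎

This also verifies the PAG in Example 1, apart from the arrowheads on $XC$ and $XD$, which the proof does not use. Those follow from Lemmas 3(a) and 4, applied to the pairs $(A,D)$ and $(B,C)$.

### B.3 Proof of Proposition 1

**Step 1: marks and ranks.** By definition, $\mathcal M_\rho$ keeps the arrowheads of $\mathcal P$. It also keeps the tails. Indeed, if $\mathcal P$ has a tail at $V$ on $UV$, then (S1) and admissibility exclude $\rho(U)<\rho(V)$.

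A vertex of rank $0$ receives no arrowhead. A tail at $U$ on $UV$ implies $\rho(U)\le\rho(V)$, and equality holds only at rank $0$. So undirected edges join vertices of rank $0$, and rank strictly increases along directed edges. In particular, condition 2 of ancestral graphs holds.

**Step 2: $\mathcal M_\rho$ has the unshielded colliders of $\mathcal P$ and no others.** Those of $\mathcal P$ are kept by Step 1. Let $\langle U,V,U'\rangle$ be an unshielded noncollider of $\mathcal P$.

If one of its marks at $V$ is an arrowhead in $\mathcal P$, the other is a tail in every member, and $\mathcal M_\rho$ keeps that tail. Otherwise, a collider in $\mathcal M_\rho$ would require $\rho(U),\rho(U')<\rho(V)$. This is excluded by (S2) and admissibility.

**Step 3: $\mathcal M_\rho$ is ancestral.** Call a directed path $U_0\to\dots\to U_k$ of $\mathcal M_\rho$ *bad* if $\mathcal P$ has an edge $U_0U_k$ with an arrowhead at $U_0$. Since $\rho(U_0)<\rho(U_k)$, any arrowhead of $\mathcal M_\rho$ at $U_0$ on that edge comes from $\mathcal P$. It therefore suffices to show that no path is bad.

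A single edge is not bad, by Step 1. Take a shortest bad path, so that $k\ge2$. In $\mathcal P$, the mark at $U_j$ on $U_jU_{j+1}$ is a tail or a circle.

The vertex $U_0$ carries an arrowhead in every member. So any initial run of these marks that are tails gives a directed path in every member. If all were tails, $U_0$ would be an ancestor of $U_k$ in every member, contradicting the arrowhead at $U_0$. Let $j$ be the first index with a circle.

- If $j=0$, apply Fact 5 to $U_k,U_0,U_1$. It gives an edge $U_kU_1$ of $\mathcal P$ with an arrowhead at $U_1$. So $U_1\to\dots\to U_k$ is a shorter bad path.
- If $j\ge1$, then $U_{j-1}\to U_j$ in every member, and Fact 5 shows that $U_{j-1}$ and $U_{j+1}$ are adjacent. Some member resolves the circle to a tail, and so contains $U_{j-1}\to U_j\to U_{j+1}$. Hence $\mathcal P$ has no arrowhead at $U_{j-1}$ on $U_{j-1}U_{j+1}$. Since $\rho(U_{j-1})<\rho(U_{j+1})$, this edge is $U_{j-1}\to U_{j+1}$ in $\mathcal M_\rho$. Omitting $U_j$ gives a shorter bad path.

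Both cases are contradictions.

**Step 4: every minimal collider path of $\mathcal M_\rho$ is a collider path of $\mathcal P$.** A collider path is *minimal* if no proper subsequence with the same endpoints is a collider path. Every collider path has a minimal subsequence with the same endpoints.

Let $\pi=\langle V_0,\dots,V_k\rangle$ be minimal in $\mathcal M_\rho$. A *chord* is an edge between nonconsecutive vertices of $\pi$. We first note the following property.

> (∗) Every chord of $\pi$ is directed out of an interior vertex of $\pi$.

Indeed, a chord must have a tail at an interior vertex, since otherwise it would shorten the collider path. That vertex carries an arrowhead, so the chord is directed out of it.

Suppose some interior vertex is not a collider on $\pi$ in $\mathcal P$. Choose such a vertex $V_i$ of least rank. By Step 1, neither of its two marks on $\pi$ is a tail in $\mathcal P$. We claim that, after reversing $\pi$ if necessary,

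$$i\ge2,\qquad V_{i-1}\to V_{i+1}\text{ in }\mathcal M_\rho,\qquad \mathcal P\text{ has a circle at }V_i\text{ on }V_iV_{i+1}.\tag{1}$$

There are two cases.

- If one mark is an arrowhead, let it be the mark on $V_{i-1}V_i$. Fact 5 gives a chord $V_{i-1}V_{i+1}$ with an arrowhead at $V_{i+1}$, and (∗) gives (1).
- If both marks are circles, the triple is shielded by Step 2. Then (∗) gives (1) for one of the two directions of $\pi$.

Write $R=V_{i+1}$. The circle in (1) is an arrowhead in $\mathcal M_\rho$, so $\rho(R)<\rho(V_i)$.

Let $j\in\{1,\dots,i-1\}$ be least such that $V_j,\dots,V_{i-1}$ are all parents of $R$ in $\mathcal M_\rho$. Put $T=V_{j-1}$. Then $T$ and $R$ are nonadjacent, because by (∗) a chord between them would have one of two forms:

- $T\to R$ with $T$ interior, which contradicts the choice of $j$;
- $R\to T$, which gives $V_j\to R\to T$ and contradicts Step 3, since $TV_j$ has an arrowhead at $V_j$.

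As parents of $R$, the vertices $V_j,\dots,V_{i-1}$ have rank below $\rho(R)<\rho(V_i)$. By the choice of $V_i$, they are colliders on $\pi$ in $\mathcal P$, and hence in every member.

We now show by induction on $l=j,\dots,i$ that the mark at $V_l$ on $V_lR$ is invariant.

For $l=j$, the triple $\langle T,V_j,R\rangle$ is unshielded and has an invariant arrowhead at $V_j$ on $TV_j$. All members agree on whether the triple is a collider. So its other mark at $V_j$ is invariant.

For $l>j$, consider $j\le h<l$. The mark at $V_h$ on $V_hR$ is invariant by induction. It is a tail in $\mathcal M_\rho$, so by Step 1 it is a tail in every member. Since $V_h$ carries an arrowhead, every member contains $V_h\to R$. Thus $\langle T,V_j,\dots,V_l,R\rangle$ is discriminating for $V_l$ in every member. By Fact 4 and Lemma 3(b), the mark at $V_l$ on $V_lR$ is invariant.

The case $l=i$ contradicts the circle in (1). This completes Step 4.

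**Step 5: $\mathcal M_\rho$ is maximal.** Suppose an inducing path of $\mathcal M_\rho$ joins nonadjacent vertices $T$ and $R$. A minimal collider subsequence $\pi$ is again an inducing path. By Step 4, it is a collider path of $\mathcal M$.

Choose $\mathbf Z$ and $\mathbf W$ for $T,R$ as in Lemma 4. Since $\mathcal M_\rho$ keeps the arrowheads of $\mathcal P$, none of its directed edges enters $\mathbf W$ from outside. All ancestors of $T$ and $R$ in $\mathcal M_\rho$ therefore lie in $\mathbf W$, so the interior of $\pi$ lies in $\mathbf Z$. Then $\mathbf Z$ does not block $\pi$ in $\mathcal M$, a contradiction. By Fact 3, $\mathcal M_\rho$ is a MAG.

**Step 6: $\mathcal M_\rho$ is equivalent to $\mathcal M$.** By Step 2 and Fact 4, it remains to consider a path $\langle T,Q_1,\dots,Q_k,V,R\rangle$ that is discriminating for $V$ in both graphs.

Suppose $V$ is a collider on it in $\mathcal M_\rho$. The path is then a collider path of $\mathcal M_\rho$; take a minimal subsequence. This has an interior vertex, since $T$ and $R$ are nonadjacent. Its last interior vertex has an arrowhead on the edge to $R$. Each $Q_h$ is a parent of $R$, so that vertex is $V$. By Step 4, $\mathcal M$ has an arrowhead at $V$ on $VR$. By Lemma 3(b), $V$ is a collider in $\mathcal M$.

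Suppose instead that $V$ is a collider in $\mathcal M$. Choose $\mathbf Z$ and $\mathbf W$ for $T,R$ as in Lemma 4. By Lemma 3(a), $V\notin\mathbf W$. So $\mathcal P$, and hence $\mathcal M_\rho$, has an arrowhead at $V$ on $VR$. By Lemma 3(b), $V$ is a collider in $\mathcal M_\rho$. ∎

### B.4 Proof of Theorem 2

Put $\mathbf Y_0=\emptyset$ and $\mathbf C_i=\mathrm{Core}(\mathbf Y_i)$, so that $\mathbf C_0\subseteq\dots\subseteq\mathbf C_k$. Start from $\mathbf W=\mathbf O$ and run line 2 of Algorithm 1 with targets $\mathbf Y_k$, then $\mathbf Y_{k-1}$, and so on down to $\mathbf Y_0$. By Lemma 2, $\mathbf W$ passes through $\mathbf C_k,\dots,\mathbf C_0$.

Give each deleted vertex the rank $|\mathbf W|$, evaluated just before its deletion. Give the vertices of $\mathbf C_0$ rank $0$. Conditions 2 and 3 of Definition 3 hold by construction. Condition 1 holds because $\mathbf C_0\subseteq\mathrm{Un}(\mathcal M)$ by Lemma 1. Moreover,

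$$\mathbf C_i=\{V:\rho(V)\le|\mathbf C_i|\}.\tag{2}$$

Let $\mathcal N=\mathcal M_\rho$, which is a member by Proposition 1. Since $\mathbf Y_i\subseteq\mathbf C_i$, that proposition and (2) give $\mathrm{An}_{\mathcal N}(\mathbf Y_i)\cup\mathrm{Un}(\mathcal N)\subseteq\mathbf C_i$. Lemma 1 gives the reverse inclusion. The case $i=0$ gives $\mathrm{Un}(\mathcal N)=\mathrm{Core}(\emptyset)$. ∎

### B.5 Proof of Theorem 3

We use a variant of the canonical DAG of Richardson and Spirtes (2002).

**Lemma 5.** Let $\mathcal N\in[\mathcal M]$. Let $\mathbf B\supseteq\mathrm{Un}(\mathcal N)$ be a set of vertices that carry no arrowhead in $\mathcal N$. Then some $\mathcal D\in\mathfrak D$ has the following properties.

1. For distinct observed $U,V$, we have $U\in\mathrm{An}_{\mathcal D}(V)$ if and only if $U\in\mathrm{An}_{\mathcal N}(V)\setminus\mathbf B$.
2. Every observed ancestor of $\mathbf S$ lies in $\mathbf B$. If $\mathbf B=\emptyset$, then $\mathbf S=\emptyset$.

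*Proof.* Replace each edge as follows, using new latent vertices $L$ and new selection vertices $S$ each time.

| Edge of $\mathcal N$ | Replacement |
|:-:|:-:|
| $U\leftrightarrow V$ | $U\leftarrow L\to V$ |
| $U-V$ | $U\to S\leftarrow V$ |
| $U\to V$ with $U\in\mathbf B$ | $U\to S\leftarrow L\to V$ |
| $U\to V$ with $U\notin\mathbf B$ | $U\to V$ |

The result is a DAG. The children of a vertex of $\mathbf B$ are selection vertices, which have no children. An observed vertex outside $\mathbf B$ has the same descendants as in $\mathcal N$, because none of them lies in $\mathbf B$. This proves properties 1 and 2.

Paths between observed vertices correspond one-to-one in the two graphs, with the same marks at observed vertices. Given $\mathbf Z\cup\mathbf S$, no new vertex blocks a path. An observed collider lies outside $\mathbf B$, so its descendants are unchanged. Hence $\mathbf Z\cup\mathbf S$ blocks a path of $\mathcal D$ exactly when $\mathbf Z$ blocks the corresponding path of $\mathcal N$. So $\mathcal D\in\mathfrak D$. ∎

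*Soundness.* Let $\mathcal D\in\mathfrak D$, and let $\mathcal N$ be its MAG. By Fact 1 and the acyclicity of $\mathcal D$,

$$\mathrm{An}_{\mathcal N}(\mathbf Y)\subseteq\mathrm{An}_{\mathcal D}(\mathbf Y\cup\mathbf S),\qquad \mathrm{Un}(\mathcal N)\subseteq\mathrm{An}_{\mathcal D}(\mathbf S),\qquad \mathbf H\cap\mathrm{An}_{\mathcal D}(\mathbf S)=\emptyset.$$

With Lemma 1, this shows that the conditions on $X$ in (a), (b) and (c) are sufficient. Taking $\mathbf Y=\emptyset$ shows that $\mathrm{Core}(\emptyset)=\emptyset$ whenever $\mathfrak D_0$ is nonempty.

*Completeness in (a) and (b).* Take $\mathcal N$ from Theorem 2 for the single set $\mathbf Y$, and apply Lemma 5 with $\mathbf B=\mathrm{Core}(\emptyset)$. In the resulting causal graph, every observed ancestor of $\mathbf Y\cup\mathbf S$ lies in $\mathrm{An}_{\mathcal N}(\mathbf Y)\cup\mathbf B=\mathrm{Core}(\mathbf Y)$. If $\mathrm{Core}(\emptyset)=\emptyset$, this graph belongs to $\mathfrak D_0$.

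*Completeness in (c).* Let $\mathbf B=\mathbf O\setminus\mathbf H$. Every edge of $\mathcal P$ between $V\in\mathbf H$ and $U\in\mathbf B$ has an arrowhead at $V$. Otherwise $V$ would carry its arrowhead on another edge, and there would be two possibilities. A circle at $V$ on $UV$ would give an arrowhead at $U$ by Fact 5. A tail would give $V\to U$ in every member. Both contradict $U\notin\mathbf H$.

Let $\rho$ be the ranking of Section B.4 for the single set $\mathbf Y$. It is positive on $\mathbf H$. Define $\rho'=\rho$ on $\mathbf H$ and $\rho'=0$ on $\mathbf B$. Conditions 1 and 2 of Definition 3 are clear.

For condition 3, suppose $V\in\mathbf H$ is supported by the vertices of smaller $\rho'$-rank. Since $\rho$ is admissible, the witness must use some $U\in\mathbf B$. The edge $UV$ has an arrowhead at $V$, so the witness is an unshielded noncollider $\langle U,V,U'\rangle$, and $\mathcal P$ has a tail at $V$ on $VU'$. Then $U'\in\mathbf H$, so $\rho(U')<\rho(V)$. By (S1), this contradicts the admissibility of $\rho$.

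Thus $\rho'$ is admissible. Apply Lemma 5 to $\mathcal M_{\rho'}$ and $\mathbf B$. In the resulting causal graph, let an observed $X\notin\mathbf Y$ be an ancestor of $Y\in\mathbf Y$. Then $X\in\mathbf H$ and

$$\rho(X)=\rho'(X)<\rho'(Y)\le\rho(Y).$$

By (2), $X\in\mathrm{Core}(\mathbf Y)$.

None of the constructed graphs depends on $X$, which proves the last sentence of the theorem. ∎

### B.6 Proof of Corollary 2

Let $\mathcal G$ be a directed mixed graph as in the statement. Take the acyclic graph of Fact 6 and replace each bidirected edge by a latent common parent. This gives a graph in $\mathfrak D_0$ whose observed ancestor relations hold in $\mathcal G$. By Theorem 3(a), $\mathrm{Core}(\mathbf Y)\subseteq\mathrm{An}_{\mathcal G}(\mathbf Y)$.

Conversely, the MAG of Theorem 2 has no undirected edges. It is therefore one of the graphs in the statement, and its ancestor set of $\mathbf Y$ is exactly the core. ∎

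### B.7 Proof of Theorem 4

If a graph in $\mathfrak D_0$ respects the tiers, Theorem 3(a) gives $\mathrm{Core}(\mathbf T_i)=\mathbf T_i$. The converse follows from Theorem 2 and Lemma 5 with $\mathbf B=\emptyset$.

*The enlarged graphs are equivalent MAGs.* Let $\mathcal K$ be any member that respects the tiers and has no undirected edges. In $\mathcal K^+$ the new vertices have no children, and the proper ancestors of $E_i$ and of $F_i$ are exactly $\mathbf T_i$. So $\mathcal K^+$ is ancestral.

A new vertex is a collider on every path through it and has no observed descendant. Hence the m-separations that involve only $\mathbf O$ are those of $\mathcal K$.

The only new nonadjacent pairs are $(E_i,F_i)$, and $\mathbf T_i$ separates them. A path from $E_i$ whose second vertex is in $\mathbf T_i$ is blocked there. Any other path begins with $E_i\leftrightarrow V$, where $V\notin\mathbf T_i$. Follow its forward directed edges from $V$ as far as possible. They stay outside $\mathbf T_i$, so they cannot reach $F_i$. They therefore end at a collider outside $\mathbf T_i=\mathrm{An}(\mathbf T_i)$, which blocks the path.

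Thus $\mathcal K^+$ is a MAG. All these separators also work in $\mathcal N^+$, so $\mathcal K^+\in[\mathcal N^+]$ by Lemma 3. Write $\mathrm{Core}^+$ for the core in the PAG of $\mathcal N^+$.

*Soundness.* Let $\mathcal D\in\mathfrak D_0$ respect the tiers. By Fact 1, its MAG $\mathcal K$ respects them too and has no undirected edges. Lemma 1 gives

$$\mathrm{Core}^+(\mathbf Y)\subseteq\mathrm{An}_{\mathcal K^+}(\mathbf Y)=\mathrm{An}_{\mathcal K}(\mathbf Y)\subseteq\mathrm{An}_{\mathcal D}(\mathbf Y).$$

*Completeness.* Since $\mathcal N^+$ has no undirected edges, $\mathrm{Core}^+(\emptyset)=\emptyset$. Theorem 2 gives $\mathcal J\in[\mathcal N^+]$ with no undirected edges and with $\mathrm{An}_{\mathcal J}(\mathbf Y)=\mathrm{Core}^+(\mathbf Y)$.

In $\mathcal N^+$, every vertex $V\notin\mathbf T_i\cup\{E_i,F_i\}$ lies on a path $E_i\leftrightarrow V\leftrightarrow F_i$. So $\mathbf T_i$ is a maximal separator of $E_i$ and $F_i$. By Lemma 4, the set $\mathbf T_i\cup\{E_i,F_i\}$ contains all its ancestors in $\mathcal J$. Hence $\mathcal J$ respects the tiers.

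Apply Lemma 5 to $\mathcal J$ with $\mathbf B=\emptyset$, and then declare every $E_i$ and $F_i$ latent. The result belongs to $\mathfrak D_0$ and respects the tiers. Its observed ancestors of $\mathbf Y$ are exactly $\mathrm{Core}^+(\mathbf Y)\cap\mathbf O$. ∎
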